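# Data-driven Contracts When the Agent Can Add Noise: Tight Loss Rates under Per-Round Participation

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the repeated contracting game of Venkitasubramaniam and Gupta, in which an agent's private type $\theta$ fixes both his quadratic effort cost and the variance $v(\theta)$ of his Gaussian output. We determine how much the principal must lose over $K$ rounds relative to knowing the type. We assume that she commits to a policy of "output minus fee" contracts and that participation is individually rational in every round. Effort is bounded and may be zero, types have a continuous positive density on an interval, and $v$ is smooth with nonzero slope. There are exactly two rates. If $-\theta<v'(\theta)<0$ for some type, an agent profits from randomizing his effort to look noisier than he is, and the optimal loss is of order $K^{2/3}$. This rate is attained by sometimes having the agent do nothing. Any policy that keeps effort near the first best in all accepted rounds then loses at least order $K\log\log K/\log K$. In all other cases the optimal loss is of order $\sqrt{K\log K}$, and we find its leading constant unless $v'(\theta)=-\theta$ for some type.**

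## I. Introduction

An operator who pays a user for hidden effort seldom knows what that effort costs. Venkitasubramaniam and Gupta [1] observed that repetition can overcome this difficulty when the user's type also affects the variance of his output. For a fixed finite set of types, with variance increasing in efficiency, they showed that a test of the sample mean and variance makes the principal's loss $o(K)$ over $K$ rounds. They examined finite horizons numerically. We ask how small the loss can be made when types may be arbitrarily close, and whether the direction in which the variance moves matters.

The two applications in [1] motivate the second question. In crowd-sensing, a better sensor may well be both cheaper to operate and more precise. In demand response, a more flexible customer may also have a more predictable load. In both cases the agent who gains by lying is the less noisy one, and he can manufacture the missing noise by randomizing his effort. We call this *dither*. Posing as a type that is lower by $\delta$ saves him about $\delta/2$ per round in fees, and the dither costs about $\delta|v'(\theta)|/(2\theta)$. This suggests that dither pays when

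$$-\theta<v'(\theta)<0. \tag{1}$$

We prove that, in the model of Section II, condition (1) separates two rates for the optimal loss $L_K$. If (1) holds for some type, then $L_K\asymp K^{2/3}$. Otherwise $L_K\asymp\sqrt{K\log K}$. In the main example of [1], where the noise level is proportional to $\theta$, the principal's best average payoff is

$$\frac{\mathbb E(\theta)}{2}\left(1-(1+o(1))\sqrt{\frac{\log K}{2K}}\right). \tag{2}$$

That signals correlated with the type can remove rent is classical [2], [3], as is the obstacle posed by limited liability [4]. The closest quantitative result is that of Frick, Iijima and Ishii [5]. Their seller sees $n$ exogenous signals before a single sale, and her loss is asymptotic to $\sqrt{\log n/n}$ times a constant given by the Fisher information. Our constant has the same form. A $\sqrt{n\log n}$ scale and a related change of measure also appear in a recent preprint on sequential allocation [6]. In contrast with [5], our signals are generated by the agent, can be manipulated, and arrive only as the work is done. We show that these handicaps cost nothing to first order when dither is strictly unprofitable, and that they change the exponent when it is profitable.

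Without any signal, a fully patient buyer forces linear regret [7]. The exponent $2/3$ is known for learning linear contracts from a stream of myopic agents [8], where it reflects the search over contracts. Agents who add noise are studied in [9], [10], although not for the rate at which a persistent type can be verified. Our reviews and deferred bonuses are in the tradition of [11], [12]. The hidden dither uses Gauss quadrature as in Wu and Verdú [13]. Its scale $\log\log K/\log K$ is the one Kotekal [14] found for estimating a variance when the means are unknown and bounded. To our knowledge, the threshold (1) between the two rates and the policies attaining them are new.

Section II sets up the game. Sections III and IV give the lower and upper bounds of order $\sqrt{K\log K}$, and Sections V and VI give those of order $K^{2/3}$. Section VII concludes. Complete proofs are in the Appendix.

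## II. Mathematical Formulation

We keep the payoffs, noise and contracts of [1], and replace the finite type set by an interval. Both players are risk neutral, know $K$, and do not discount.

**Principal** In round $k$ she offers $w_k(x)=x-d_k$, where the *fee* $d_k$ may be negative. She commits in advance to a *policy*, a possibly randomized rule that chooses fees from the public history. Fees are bounded, but the bound may depend on the policy and on $K$.

**Agent** His type lies in $\Theta=[\theta_-,\theta_+]$ and has a continuous positive density. His effort lies in $[0,\bar a]$, where $0<\theta_-<\theta_+<\bar a$. Effort $a$ costs $a^2/(2\theta)$. He knows the policy and may randomize privately.

**Game Formulation** Round $k=1,\dots,K$ runs as follows.

1) The principal posts $d_k$, and the agent accepts or rejects.
2) If he accepts, he chooses a distribution and draws a hidden effort $A_k$ from it. Both players observe $X_k=A_k+Z_k$, where the $Z_k$ are independent $\mathcal N(0,v(\theta))$. The principal receives $d_k$ and the agent receives $X_k-d_k-A_k^2/(2\theta)$.
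3) If he rejects, there is no output, both receive zero, and we set $A_k=0$.

In the notation of [1], $v=\sigma^2Q^2$. We assume that $v$ is positive and twice continuously differentiable, and that $v'$ never vanishes.

Let $u_k$ be the agent's expected payoff in round $k$, given what he knows just before his effort is drawn. A strategy is *individually rational* (IR) if $u_k\ge0$ almost surely for every $k$. This imposes the participation constraint of [1] on each contract, and so rules out entry deposits.

A *response* is an IR strategy whose expected total payoff is within $1$ of the supremum over IR strategies. The tolerance ensures that responses exist. Every bound below holds whichever responses are chosen.

Given a policy and a response for each type, let $U(\theta)$ be the agent's expected total payoff, or rent. A principal who knew $\theta$ could collect $K\theta/2$. Her *loss* $\ell(\theta)$ is her expected shortfall from this amount. Since $a-a^2/(2\theta)=\theta/2-(a-\theta)^2/(2\theta)$,

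$$\ell(\theta)=U(\theta)+\frac1{2\theta}\,\mathbb E\sum_{k=1}^K(A_k-\theta)^2, \tag{3}$$

and both terms are nonnegative. Let $L_K$ be the infimum of $\mathbb E\,\ell(\theta)$ over policies and responses. If $\ell$ is not measurable we use the upper integral, and apply the averaging arguments to a measurable majorant.

The restriction on contracts matters, for the reason identified in [2]. Suppose $Z_k=\theta N$ with $N\sim\mathcal N(0,\sigma^2)$, and let $\alpha=\mathbb E\,\mathrm{sign}(1+N)$. Then $\mathbb E(|X_k|-\alpha X_k)$ is minimized by effort $\theta$, and its minimum is a positive multiple of $\theta$. A suitable multiple of $|x|-\alpha x$, charged in place of the fee, would therefore leave no loss.

We write

$$\Lambda=\sqrt{K\log K},\qquad \rho(\theta)=\frac{v(\theta)}{\sqrt2\,|v'(\theta)|}.$$

Thus $\rho=1/(2\sqrt{\mathcal I})$, where $\mathcal I$ is the Fisher information about $\theta$ in one noise sample. Positive constants $c,C$ may change from line to line and never depend on $K$, the type or the strategies. To *dismiss* the agent is to post the prohibitive fee $\theta_+$ in all remaining rounds.

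## III. Rent through Imitation

An agent can always copy the strategy of a slightly lower type. This alone gives a lower bound, for either sign of $v'$.

*Theorem 1:* Fix $\beta\in(0,1)$ and $0<\epsilon<(1-\beta^2)/2$. Let $\theta,\tilde\theta\in\Theta$ satisfy $\tilde\theta-\theta=2\beta\rho(\tilde\theta)\Lambda/K$. Uniformly over such pairs and over policies,

$$\ell(\theta)\le K^{1/2+\epsilon}\quad\Longrightarrow\quad U(\tilde\theta)\ge(\beta-o(1))\,\rho(\tilde\theta)\Lambda .$$

Consequently $L_K\ge(1-o(1))\,\mathbb E(\rho(\theta))\,\Lambda$.

*Proof:* A policy with small loss can seriously disrupt the lower type's work only with probability about $K^{-1/2}$. A test at that level has almost no power against the higher type. The details are in the Appendix. □

## IV. Dynamic Contract with a Deferred Bonus

Suppose that (1) fails for every type. Equivalently,

$$\omega:=\min_{\theta\in\Theta}\left(1+\frac{\theta}{v'(\theta)}\right)\ge0 .$$

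Every increasing $v$ has $\omega>0$. Let $R=\rho$ if $\omega>0$, and let $R$ be the constant $\max\rho$ if $\omega=0$.

Algorithm 1 has the agent name his type through his acceptance decisions. It then charges him the full surplus of that type, and uses all the outputs to adjust a final bonus. It does not use the prior.

---

**Algorithm 1** Report, Work and Settle

Fix $\epsilon>0$. Set $\nu=\lceil\log_2K\rceil$, $n=K-2\nu-1$, $H=\log^4K$ and $\kappa=\sqrt{\log K}$.

1) **Report.** Post fee $0$ for $\nu$ pairs of rounds. Read accept–reject as the bit $0$ and reject–accept as $1$, and dismiss after any other pair. The bits encode an integer $0\le i<2^\nu$. Set $r=\theta_-+i2^{-\nu}(\theta_+-\theta_-)$ and $\lambda=1/(2v'(r))$.

2) **Work.** Post fee $r/2$ for $n$ rounds, renumbered $1,\dots,n$. After round $t$ compute
$$S_t=\sum_{k\le t}\big((X_k-r)^2-v(r)\big),\qquad T_t=\sum_{k\le t}(X_k-r).$$
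Dismiss if the agent rejects, if $\lambda S_t>(R(r)+\epsilon)\Lambda$, or if $S_t^2+T_t^2>tH$.

3) **Settle.** If he has not been dismissed, post fee $-B$ in the last round, where
$$B=(R(r)+3\epsilon)\Lambda-\lambda S_n-\kappa\,(S_n^2+T_n^2)/n .$$

---

*Theorem 2:* Suppose $\omega\ge0$. For each $\epsilon>0$ and all large $K$, Algorithm 1 gives $\ell(\theta)\le(R(\theta)+4\epsilon)\Lambda$ for every type and every response.

*Proof:* The term $\lambda S_n$ takes back, to first order, whatever the agent gains by misreporting and altering his effort. The quadratic term covers the remainder. No strategy then beats honesty by more than $O(\kappa)$, while dismissal costs at least $\epsilon\Lambda$. A response is therefore dismissed with probability $O(K^{-1/2})$. The Appendix gives the full argument. □

## V. Rent through Dither

When (1) holds, a higher type can reproduce the output distribution of a lower type almost exactly and still profit. Rounds of efficient work then reveal almost nothing.

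*Theorem 3:* Suppose (1) holds for some type. There are an interval $I\subset\Theta$ of positive length and constants $\eta,c_0>0$ such that the following holds for all large $K$ and every policy. Let $n(\theta)$ be the expected number of accepted rounds in which type $\theta$ has $|A_k-\theta|>\eta$. If $\theta,\theta+\delta\in I$,

$$\ell(\theta)\le c_0K,\qquad\text{and}\qquad 0<\delta\le c_0\min\left\{\frac1{\sqrt{n(\theta)}},\ \frac{\log\log K}{\log K}\right\},$$

then $U(\theta+\delta)\ge c_0K\delta-1$. Consequently:

(i) $L_K\ge cK^{2/3}$.

(ii) If $n(\theta)=0$ for all $\theta\in I$, then $\mathbb E\,\ell(\theta)\ge cK\log\log K/\log K$.

*Proof:* The higher type simulates the lower one. Whenever the simulated effort is near $\theta$, he adds a bounded dither that matches many Gaussian moments. Essentially only the other $n(\theta)$ rounds can expose him. About $\delta^{-2}$ of them are needed, and each wastes a constant amount of surplus. See the Appendix for the details. □

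Part (ii) shows that first best effort and fast elimination of rent, the two goals achieved together in [1], conflict under (1).

## VI. Dynamic Contract with Idle Rounds

An agent who is supposed to exert zero effort cannot dither without raising his mean output. Algorithm 2 uses such idle rounds to measure his variance. An agent who is overcharged can reject the fee and obtain a longer measurement, at the price of half his bonus.

---

**Algorithm 2** Calibration with Appeals

Fix constants $\gamma\ge1$ and $M\ge2$. Set $n_j=4^j\lceil K^{2/3}\rceil$ and $\phi_j=K/\sqrt{n_j}$. Let $J$ be the largest $j$ with $n_j\le K$. Start in stage $0$. During rounds $1,\dots,K-1$, stage $j$ runs as follows.

1) **Calibrate.** Post fee $0$ for $n_j$ rounds. The stage fails at once if the running sum of these outputs exceeds $\gamma\sqrt{n_j}$.

2) **Estimate.** Let $\hat v$ be the average of $X_k^2-\bar aX_k$ over these rounds. Let $\hat\theta\in\Theta$ be the type whose variance is closest to $\hat v+\gamma/\sqrt{n_j}$.

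3) **Work.** Post fee $\hat\theta/2$ from then on.

Any rejection also makes the stage fail. Failure of stage $j<J$ starts stage $j+1$, and failure of stage $J$ means dismissal. In round $K$, an agent who is in stage $j$ is offered the fee $-M\phi_j$.

---

*Theorem 4:* Suppose $v'<0$. For suitable constants $\gamma$ and $M$, Algorithm 2 gives $\ell(\theta)\le CK^{2/3}$ for every type and every response.

*Proof:* No effort raises the mean of $X_k^2-\bar aX_k$ above $v(\theta)$, so manipulating stage $j$ is worth only $O(\gamma\phi_j)$. This is small next to the bonus at stake. Appeals are therefore rare enough that the expected calibration time is $O(n_0)$. The calculation is in the Appendix. □

The four theorems together cover every $v$ allowed in Section II.

*Corollary:* If (1) holds for some type, then $L_K\asymp K^{2/3}$. Otherwise $L_K\asymp\sqrt{K\log K}$. In the latter case, if also $v'(\theta)\ne-\theta$ for all $\theta$, then

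$$L_K=(1+o(1))\;\mathbb E\left(\frac{v(\theta)}{\sqrt2\,|v'(\theta)|}\right)\sqrt{K\log K}.$$

Taking $v=\sigma^2\theta^2$ gives (2), whatever the value of $\sigma$. For a sensor whose precision is proportional to its type, take $v=\sigma^2/\theta$ on $\Theta=[1,2]$. The loss has order $K^{2/3}$ when $\sigma^2<8$ and order $\sqrt{K\log K}$ when $\sigma^2\ge8$. Here noisier data help the principal, because they make imitation expensive.

## VII. Concluding Remarks

The value of the output variance as evidence of the type depends on what it costs the agent to counterfeit it. Under commitment and per-round participation, this cost selects one of two rates for the principal's loss.

The proofs allow some changes to the model.

- The lower bounds hold for affine contracts of any slope, since they use only that expected pay depends on mean effort.
- If IR is weakened to $\sum_ku_k\ge-b$ almost surely, the lower bounds hold for $U+b$ and $\ell+b$, since each imitation weakly raises every $u_k$.
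- The upper bounds also hold for an agent who optimizes to within $1$ over all strategies, IR or not.

The lower bounds compare two types whose distance shrinks with $K$. They therefore limit guarantees that are uniform over finite type sets, but do not give the rate for one fixed finite set. We have not determined the leading constant when $\omega\le0$, whether Theorem 3(ii) is tight, or what happens without commitment.

## Appendix

### Proof of Theorem 1

Put $\delta=\tilde\theta-\theta$. Let type $\tilde\theta$ run the response of type $\theta$ on the outputs he actually produces. For both types, play is then the same function of the players' random seeds and of $(Z_1,\dots,Z_K)$. Let $P$ and $\tilde P$ be the laws of these variables for $\theta$ and $\tilde\theta$.

The two laws are equivalent, so the round payoffs $u_k$ computed for type $\theta$ are nonnegative $\tilde P$-almost surely. Effort $a$ costs the imitator $\delta a^2/(2\theta\tilde\theta)$ less than it costs type $\theta$. His strategy is therefore IR, and

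$$U(\tilde\theta)+1\ge\frac{\delta}{2\theta\tilde\theta}\,\tilde{\mathbb E}\sum_kA_k^2 . \tag{4}$$

Let $F=\{\sum_k(A_k-\theta)^2>K/\log K\}$. By (3) and Markov's inequality, $P(F)\le CK^{\epsilon-1/2}\log K$.

Put $x=v(\tilde\theta)/v(\theta)-1$, so that $x^2=(2\beta^2+o(1))\log K/K$. Then

$$\log\frac{d\tilde P}{dP}=\frac12\sum_{k=1}^K\left(x\,\frac{Z_k^2}{v(\tilde\theta)}-\log(1+x)\right).$$

Under $\tilde P$ this has mean $(\beta^2/2+o(1))\log K$ and variance $Kx^2/2=O(\log K)$. Choose $\alpha\in(\beta^2/2,\,1/2-\epsilon)$. By Chebyshev's inequality,

$$\tilde P(F)\le\tilde P\big(d\tilde P/dP>K^\alpha\big)+K^\alpha P(F)=o(1).$$

Outside $F$, the triangle inequality gives $\sum_kA_k^2\ge(1-o(1))\theta^2K$. Now (4) gives $U(\tilde\theta)\ge(1-o(1))K\delta/2$, which is the first claim.

For the second claim we may assume $\mathbb E\,\ell(\theta)\le K^{(1+\epsilon)/2}$. The types with $\ell(\theta)>K^{1/2+\epsilon}$ then have Lebesgue measure $o(1)$. The map $\tilde\theta\mapsto\tilde\theta-2\beta\rho(\tilde\theta)\Lambda/K$ has derivative at least $1/2$ for large $K$. Hence the first claim applies to all $\tilde\theta$ outside a set of measure $o(1)$. Integrate, using $\ell\ge U\ge0$, and then let $\beta\to1$. □

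### Proof of Theorem 2

The condition $\omega\ge0$ enters only through the following inequality.

*Lemma 1:* Suppose $\omega\ge0$. Let $\theta,r\in\Theta$, $\Delta=\theta-r$ and $\lambda=1/(2v'(r))$. For any finite list of efforts $a_k$, let $m$, $q$ and $u$ be the averages of

$$a_k-r,\qquad(a_k-r)^2,\qquad a_k-\frac{a_k^2}{2\theta}-\frac r2,$$

respectively. Put $y=q+v(\theta)-v(r)$. Then

$$u\le\lambda y+C(y^2+m^2)-c\Delta^2-c_1q, \tag{5}$$

where $c_1\ge0$ is a constant that is positive if $\omega>0$.

*Proof:* Let $D=v(\theta)-v(r)$ and $s=D/\Delta$, with $s=v'(r)$ if $\Delta=0$. Then $c\le|s|\le C$ and $|s-v'(r)|\le C|\Delta|$. Expanding the square and using $\Delta=(y-q)/s$ gives

$$2\theta u=r\Delta+2\Delta m-q=\frac rs\,y+2\Delta m-\left(1+\frac rs\right)q. \tag{6}$$

With $\omega_1=\min(\omega,1/2)$, we claim that

$$(1+r/s)\,q\ge\omega_1q+c\Delta^2-C|\Delta y|. \tag{7}$$

If $D\ge0$, then $q\le y$ and $|\Delta|\le Cy$. Also $1+r/s\ge\omega-C|\Delta|$, and (7) follows.

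If $D<0$, then $q\ge c|\Delta|-|y|$, so it suffices to show that $1+r/s\ge\omega_1+c|\Delta|$. This is clear when $s>0$, because $\Delta$ is bounded. When $s<0$ we have $\Delta>0$, and the definition of $\omega$ gives $(1-\omega)|v'(z)|\ge z$ on $\Theta$. Averaging over $z\in[r,\theta]$ gives $(1-\omega)|s|\ge r+\Delta/2$. Thus $1+r/s\ge\omega+\Delta/(2|s|)$, which proves (7).

Since $|r/(2\theta s)-\lambda|\le C|\Delta|$, (6) and (7) give

$$u\le\lambda y+C|\Delta|(|y|+|m|)-c\Delta^2-\frac{\omega_1}{2\theta_+}\,q.$$

The arithmetic–geometric mean inequality now gives (5). □

In the rest of the proof, constants may depend on $\epsilon$, and $K$ is large. Let $\mathcal D$ be the event of dismissal. Outside $\mathcal D$ the two tests ensure $0\le B\le C\sqrt{KH}$. Put

$$V=\nu\theta/2+(R(\theta)+3\epsilon)\Lambda .$$

We use Bernstein's inequality in the following form. A sum of $t$ martingale differences that are conditionally sub-exponential, with uniform constants, exceeds $z$ in absolute value with probability at most $2\exp(-c\min(z^2/t,z))$.

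*Step 1: honesty earns at least $V-C\kappa$.* Let the agent report the largest grid point $r\le\theta$, so that $0\le\theta-r\le C/K$. Let him then accept exactly until he is dismissed, and exert effort $\theta$ in every accepted round. This strategy is IR.

Extend $S_t$, $T_t$ and $B$ past dismissal by setting $X_k=\theta+Z_k$. The increments of $\lambda S_t$ are independent and sub-exponential, with mean $O(1/K)$ and variance $\rho(r)^2+O(1/K)$. Doob's inequality for the exponential martingale gives

$$\Pr\Big\{\max_{t\le n}\lambda S_t>(R(r)+\epsilon)\Lambda\Big\}\le\exp\left(-(1-o(1))\frac{(R(r)+\epsilon)^2}{2\rho(r)^2}\log K\right).$$

By Bernstein's inequality and a union bound, the second test fails with probability at most $e^{-c\log^2K}$. Since $R\ge\rho$, we get $\Pr(\mathcal D)\le K^{-1/2-c}$.

Every moment of $B/\Lambda$ is bounded in $K$, so Hölder's inequality gives $\mathbb E(|B|1_{\mathcal D})=o(1)$. Also $\mathbb E B\ge(R(\theta)+3\epsilon)\Lambda-C\kappa$. The report rounds pay $\nu\theta/2$ and the work rounds pay a nonnegative amount. Hence every response satisfies

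$$U(\theta)\ge V-C\kappa. \tag{8}$$

*Step 2: an upper bound for any strategy.* Let $\tau$ be the number of work rounds accepted before the agent is dismissed or the work ends. Let $W$ be the sum of $A_k-A_k^2/(2\theta)-r/2$ over these rounds. At most $\nu+1$ report rounds are accepted, and nothing can be gained after dismissal. Therefore

$$U(\theta)\le\nu\theta/2+C+\mathbb E\,(W+B1_{\mathcal D^c}). \tag{9}$$

After an invalid report, $W+B1_{\mathcal D^c}=0$. Now condition on the report rounds and suppose that the report $r$ is valid. Define $\Delta,m,q,y$ as in Lemma 1 from $A_1,\dots,A_\tau$, with $m=q=y=0$ if $\tau=0$. Then $S_\tau=\tau y+\xi$ and $T_\tau=\tau m+\zeta$, where

$$\xi=\sum_{k\le\tau}\big(2(A_k-r)Z_k+Z_k^2-v(\theta)\big),\qquad\zeta=\sum_{k\le\tau}Z_k .$$

Both $A_k$ and the event $\{k\le\tau\}$ are determined before $Z_k$ is drawn. Hence $\mathbb E\xi=0$ and $\mathbb E(\xi^2+\zeta^2)\le Cn$.

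Let $\mathcal G$ be the event that $\xi^2+\zeta^2\le\tau H$ and $\max_k|Z_k|\le\log K$. Bernstein's inequality and a union bound over the values of $\tau$ give $\Pr(\mathcal G^c)\le e^{-c\log^2K}$. Since $|W|\le CK$, the event $\mathcal G^c$ contributes $o(1)$ to the expectations below.

On $\mathcal G$ the last increments of $S$ and $T$ are $O(\sqrt H)$, and both tests were passed before those increments. Therefore, on $\mathcal G$,

$$\lambda S_\tau\le(R(r)+\epsilon)\Lambda+C\sqrt H,\qquad\tau(y^2+m^2)\le CH. \tag{10}$$

Suppose first that $|\Delta|>K^{-1/8}$. On $\mathcal G$, (5) and (10) give

$$W\le C\sqrt{\tau H}+CH-c\tau K^{-1/4}.$$

The right side is at most $CHK^{1/4}$ for every $\tau$. For $\tau=n$ it is at most $-cK^{3/4}$, which outweighs $B$. So the conditional mean of $W+B1_{\mathcal D^c}$ is at most $CHK^{1/4}\le(R(\theta)+2\epsilon)\Lambda$.

Suppose next that $|\Delta|\le K^{-1/8}$. We may add $\lambda\xi$ without changing the conditional mean. On $\mathcal G\cap\mathcal D$, (5), (10) and the Lipschitz continuity of $R$ give

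$$W+\lambda\xi\le\lambda S_\tau+CH\le(R(\theta)+2\epsilon)\Lambda .$$

On $\mathcal D^c$ we have $\tau=n$ and $S_n^2+T_n^2\ge n^2(y^2+m^2)/2-\xi^2-\zeta^2$. So (5) gives

$$\begin{aligned}W+\lambda\xi+B\le{}&(R(r)+3\epsilon)\Lambda+\kappa(\xi^2+\zeta^2)/n\\&-(\kappa/2-C)\,n(y^2+m^2)-cn\Delta^2-c_1nq .\end{aligned}$$

If $\omega=0$, then $R(r)=R(\theta)$. If $\omega>0$, then $c_1>0$, and $|\Delta|\le C(|y|+q)$ gives

$$(R(r)-R(\theta))\Lambda\le C\Lambda(|y|+q)\le\kappa ny^2/4+C\kappa+c_1nq.$$

Here we used $\Lambda^2/(\kappa n)\le C\kappa$ and $\Lambda=o(n)$. In both cases, on $\mathcal D^c$,

$$W+\lambda\xi+B\le(R(\theta)+3\epsilon)\Lambda+C\kappa+\kappa(\xi^2+\zeta^2)/n-cn(y^2+\Delta^2).$$

Let $\mathcal F$ be the event that the agent is dismissed or that $|\Delta|>K^{-1/8}$. Collecting the cases in (9),

$$U(\theta)\le V+C\kappa-\epsilon\Lambda\Pr(\mathcal F)-cn\,\mathbb E\big((y^2+\Delta^2)1_{\mathcal F^c}\big). \tag{11}$$

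*Step 3: the loss.* For a response, (8) and (11) give

$$\Pr(\mathcal F)\le C/\sqrt K,\qquad\mathbb E\big((y^2+\Delta^2)1_{\mathcal F^c}\big)\le C\kappa/K .$$

On $\mathcal F$, the sum of $(A_k-\theta)^2$ over all $K$ rounds is at most $CK$. On $\mathcal F^c$ it is at most

$$C\nu+2n(q+\Delta^2)\le C\nu+Cn(|y|+|\Delta|).$$

By the Cauchy–Schwarz inequality, its mean is $O(\sqrt{K\kappa})=o(\Lambda)$. Now (3) and (11) give $\ell(\theta)\le V+o(\Lambda)$, uniformly in $\theta$. □

### Proof of Theorem 3

The following estimate is a version of the quadrature construction in [13]. We include a proof for completeness.

*Lemma 2:* For each integer $N\ge2$ there is a random variable $Y$ with mean $0$, variance $1$ and $|Y|\le2\sqrt N$ that has the following property. If $G$ is an independent standard normal and $0<t\le1/2$, then

$$\mathrm{KL}\big(\sqrt t\,Y+\sqrt{1-t}\,G\ \big\|\ G\big)\le2(4t)^{2N}.$$

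*Proof:* Let $\mathrm{He}_j$ be the monic Hermite polynomials orthogonal for $\mathcal N(0,1)$. Let $Y$ follow the $N$-point Gauss quadrature rule for this law. Then $\mathbb E\,\mathrm{He}_j(Y)=0$ for $1\le j<2N$. The values of $Y$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1}$. Hence $|Y|\le2\sqrt N$.

Mehler's formula states that the density of $\mathcal N(\sqrt t\,z,1-t)$ relative to $\mathcal N(0,1)$ is $\sum_jt^{j/2}\mathrm{He}_j(z)\mathrm{He}_j(x)/j!$. Taking $t=1/4$ and $x=z$ gives $\sum_j2^{-j}\mathrm{He}_j(z)^2/j!=(2/\sqrt3)e^{z^2/3}$. By orthogonality and Jensen's inequality,

$$\mathrm{KL}\le\chi^2=\sum_{j\ge2N}\frac{t^j(\mathbb E\,\mathrm{He}_j(Y))^2}{j!}\le(2t)^{2N}\frac2{\sqrt3}\,e^{4N/3}.$$

Since $e^{2/3}<2$, the lemma follows. □

By (1) and continuity, we can choose $I$ and $\eta$ so that every $\theta\in I$ satisfies

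$$[\theta-2\eta,\theta+2\eta]\subset[0,\bar a],\qquad\frac{(\theta-\eta)^2}{\theta}\ge\max_I|v'|+\eta. \tag{12}$$

Put $\tilde\theta=\theta+\delta$ and $g=v(\theta)-v(\tilde\theta)$, so that $0<g\le\delta\max_I|v'|$. Take $N=\lceil\log K/\log\log K\rceil$. If $c_0$ is small, then $2\sqrt{Ng}\le\eta$.

*The imitation.* Type $\tilde\theta$ simulates the response of $\theta$, feeding it the actual fees and outputs. He follows its acceptance decisions. Let $A_k$ be the effort it proposes, and call a round *regular* if it is accepted and $|A_k-\theta|\le\eta$. In a regular round he exerts $A_k+\sqrt g\,Y_k$, with a fresh copy $Y_k$ of $Y$. This effort is feasible by (12). In other accepted rounds he exerts $A_k$.

The dither leaves his expected pay in the current round unchanged. His expected round payoff therefore exceeds the simulated $u_k$ by the conditional mean of

$$\frac1{2\tilde\theta}\left(\frac{\delta A_k^2}{\theta}-g\,1_{\text{regular}}\right)\ge\frac{\eta\delta}{2\theta_+}\,1_{\text{regular}}, \tag{13}$$

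where the inequality uses (12).

*Detection.* Let $P$ be the law of the history of type $\theta$, including his private draws. Let $\tilde P$ be the law of the simulated history, which omits the $Y_k$. These laws differ only in the conditional density of $X_k-A_k$ in accepted rounds. That density is positive under both, so the laws are equivalent. Thus $u_k\ge0$ under $\tilde P$, and the imitation is IR by (13).

Define an intermediate law $P^\circ$ by drawing $X_k-A_k$ from $\mathcal N(0,v(\theta))$ in regular rounds and from $\mathcal N(0,v(\tilde\theta))$ in other accepted rounds. The chain rule for relative entropy and Lemma 2 give

$$\mathrm{KL}(P\|P^\circ)\le C\delta^2n(\theta)\le Cc_0^2,$$

$$\mathrm{KL}(\tilde P\|P^\circ)\le2K\left(\frac{4g}{v(\theta)}\right)^{2N}\le2K(C/N)^{2N}=K^{-1+o(1)}.$$

For small $c_0$ and large $K$, two applications of Pinsker's inequality show that $P$ and $\tilde P$ are within $1/4$ in total variation.

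Every round that is not regular has $|A_k-\theta|>\eta$, rejected rounds included. By (3), their expected number under $P$ is at most $2\theta\ell(\theta)/\eta^2$. This is at most $K/4$ for small $c_0$. The expected number of regular rounds under $\tilde P$ is therefore at least $K/2$. By (13),

$$U(\tilde\theta)\ge\frac{\eta\,\delta K}{4\theta_+}-1,$$

which proves the main claim.

*Consequences.* For (i), take $\delta=K^{-1/3}$. By (3), $n(\theta)\le C\ell(\theta)$. So the main claim applies whenever $\ell(\theta)$ is below a small enough multiple of $K^{2/3}$. Whether or not it is,

$$\ell(\theta)+\ell(\theta+\delta)\ge cK^{2/3}\qquad\text{for }\theta,\theta+\delta\in I.$$

Integrate over $\theta$, using that the prior density is bounded below. For (ii), argue in the same way with $\delta=c_0\log\log K/\log K$. □

### Proof of Theorem 4

Until $\gamma$ and $M$ are chosen, constants do not depend on them. Note that $\phi_{j+1}=\phi_j/2$, and that $\sqrt{n_j}\le\phi_j$ for $j\le J$.

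*Step 1: earnings within a stage.* Condition on any history at which stage $j$ starts, and consider any strategy. The payoff from calibration is at most the sum of its outputs. By the stopping rule, this sum has mean at most

$$\gamma\sqrt{n_j}+\mathbb E\max_k|X_k|\le C\gamma\sqrt{n_j}\le C\gamma\phi_j,$$

where the maximum is over the accepted calibration rounds of the stage. In each such round,

$$X_k^2-\bar aX_k=v(\theta)-A_k(\bar a-A_k)+e_k\le v(\theta)+e_k.$$

Here $e_k=(2A_k-\bar a)Z_k+Z_k^2-v(\theta)$ is a martingale difference of bounded variance. Let $\bar e$ be the sum of the $e_k$ over these rounds, divided by $n_j$. Then $\mathbb E|\bar e|\le C/\sqrt{n_j}$.

If calibration is completed, then $\hat v\le v(\theta)+\bar e$. Since $v'\le-c$, this gives

$$(\theta-\hat\theta)_+\le C\big(|\bar e|+\gamma/\sqrt{n_j}\big).$$

Each work round pays at most $(\theta-\hat\theta)_+/2$ in expectation, so the whole stage pays at most $C\gamma\phi_j$. Summing a geometric series, the expected payoff from the start of stage $j$ to the end of the game, excluding the bonus, is also at most $C\gamma\phi_j$.

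*Step 2: an honest continuation.* From the start of stage $j$, the agent can accept and exert zero effort throughout calibration. He can then accept and exert $\theta$ in the work rounds and in round $K$. If the stage fails or $\hat\theta>\theta$, he rejects from then on. This continuation is IR.

By Kolmogorov's inequality, the running sum exceeds $\gamma\sqrt{n_j}$ with probability at most $C/\gamma^2$. By Chebyshev's inequality, the same bound holds for the event $\hat v+\gamma/\sqrt{n_j}<v(\theta)$. Outside these events the stage does not fail and any estimate satisfies $\hat\theta\le\theta$. The continuation therefore earns at least $(1-C/\gamma^2)M\phi_j$.

*Step 3: appeals are rare.* Fix a response. Let $p_j$ be the probability that stage $j$ starts, and let $p_{J+1}$ be the probability of dismissal. Switching to the honest continuation when stage $j$ starts gains at most $1$. By Steps 1 and 2,

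$$(p_j-p_{j+1})M\phi_j+p_{j+1}\frac{M\phi_j}2+C\gamma\phi_jp_j\ \ge\ p_j\left(1-\frac C{\gamma^2}\right)M\phi_j-1 .$$

Rearranging,

$$p_{j+1}\le C\left(\frac1{\gamma^2}+\frac\gamma M\right)p_j+\frac2{M\phi_j}.$$

Choose $\gamma$, and then $M\ge2$, so that the coefficient of $p_j$ is at most $1/8$. Induction gives $p_j\le8^{-j}+1/\phi_j$ for $0\le j\le J+1$.

Since $K<n_{J+1}\le4K$, the expected number of rounds that are not accepted work rounds is at most

$$1+\sum_{j\le J}p_j(n_j+1)+Kp_{J+1}\le1+2\sum_{j\le J+1}\left(2^{-j}n_0+\frac{n_j^{3/2}}K\right)\le CK^{2/3}.$$

Each such round adds at most a constant to the second term of (3).

*Step 4: the loss.* The policy ignores outputs in work rounds. The agent could therefore exert $\theta$ in every accepted work round, while privately simulating the efforts and outputs of his original strategy. This change preserves IR and the law of all fees and acceptance decisions. It raises his payoff by exactly the contribution of these rounds to the second term of (3). That contribution is thus at most $1$.

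Finally, Step 1 gives $U(\theta)\le(M+C\gamma)\phi_0=O(K^{2/3})$. By (3), $\ell(\theta)=O(K^{2/3})$, uniformly over types and responses. □
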